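\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\umin}{u_{\mathrm{min}}}
\newcommand{\umax}{u_{\mathrm{max}}}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\title{A short solution of an optimal control problem\\ of Lazarus and Tr\'elat}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lazarus and Tr\'elat determined the functions $u$ of least integral, with values between a given negative and a given positive bound, for which $\ddot x+ux=0$ has a nontrivial solution of a given period. We give a short and elementary proof of their theorem. Once the state is suitably rescaled, a chain of three inequalities yields the existence of the optimal solution, its bang-bang structure, and its uniqueness up to scaling and time shift. We then relate the argument to ground states of periodic Schr\"odinger operators.
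\end{abstract}

\section{The optimal control problem}\label{sec_OCP}

Fix $T>0$ and $\umin<0<\umax$, and write $\umax=a^2$ and $\umin=-b^2$ with $a,b>0$. A triple $(x,y,u)$ of real functions on $[0,T]$, with $x,y$ absolutely continuous and $u$ measurable, is called \emph{admissible} if
\begin{subequations}\label{OCP}
\begin{align}
& \dot x=y,\qquad \dot y=-ux,\qquad \umin\leq u\leq\umax \qquad\textrm{a.e. on }[0,T], \label{dyn}\\
& x(0)=x(T),\qquad y(0)=y(T),\qquad x(0)^2+y(0)^2>0. \label{per}
\end{align}
\end{subequations}
It is \emph{optimal} if it minimizes the cost $\int_0^Tu(t)\,dt$ among admissible triples. Controls that agree almost everywhere are identified, and all triples are extended $T$-periodically to $\R$. The problem comes from the stabilization of an oscillator by a periodic stiffness (see \cite{LT2}), and its solution is \cite[Theorem 1]{LT}.

\begin{theorem}[Lazarus and Tr\'elat]\label{main_thm}
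Exactly one optimal triple $(x,y,u)$ satisfies
\begin{equation}\label{normal}
x(0)=x(T)=1,\qquad y(0)=y(T)=0,\qquad 0<x\leq 1\ \textrm{ on }[0,T].
\end{equation}
The optimal triples are the triples $(\mu x(\cdot+\delta),\mu y(\cdot+\delta),u(\cdot+\delta))$ with $\mu\neq0$ and $\delta\in\R$.

The control $u$ equals $\umax$ on $[0,t_1)\cup(T-t_1,T]$ and $\umin$ on $(t_1,T-t_1)$. Here $t_1$ is determined by
\begin{equation}\label{Tt1}
T=2t_1+\frac1b\ln\frac{b+a\tan(at_1)}{b-a\tan(at_1)},
\end{equation}
whose right-hand side is an increasing bijection from $\big(0,\frac1a\arctan\frac ba\big)$ onto $(0,+\infty)$. With $C_\pm=\frac12\big(\cos(at_1)\pm\frac ab\sin(at_1)\big)$, one has
\begin{equation}\label{xopt}
x(t)=\begin{cases}
\cos(at) & \textrm{on }[0,t_1],\\
C_-e^{b(t-t_1)}+C_+e^{-b(t-t_1)} & \textrm{on }[t_1,T-t_1],\\
\cos(a(T-t)) & \textrm{on }[T-t_1,T].
\end{cases}
\end{equation}
The curve $(x,y)$ is a simple clockwise loop in the half-plane $x>0$, symmetric about the $x$-axis and made of an elliptic arc and a hyperbolic arc. The minimal cost is
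\begin{equation}\label{cost}
J(T)=2t_1\umax+(T-2t_1)\umin=2a^2t_1-b\ln\frac{b+a\tan(at_1)}{b-a\tan(at_1)}<0.
\end{equation}
\end{theorem}

\begin{remark}
The proof in \cite{LT} goes through an existence theorem, the Pontryagin maximum principle, the exclusion of sign changes and of singular arcs, a surgery on countably many loops, and the Stokes theorem. Another route is through rearrangement inequalities for principal eigenvalues (see \cite{BHR,RH} and Section \ref{sec_ground}). The proof below needs none of these tools. It bounds the cost of every admissible triple from below, using calculus alone, and the references within it serve only to give credit.
\end{remark}

\section{Proof of Theorem \ref{main_thm}}

\subsection{Preliminaries and reduction of the problem}\label{sec_red}

Define the even function
\begin{equation}\label{def_V}
V(s)=\max_{\umin\leq v\leq\umax}v\,(s^2-1)=\begin{cases} a^2(s^2-1) & \textrm{if } |s|\geq1,\\ b^2(1-s^2) & \textrm{if } |s|\leq1.\end{cases}
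\end{equation}
For $0\leq h\leq b^2$, we have $V(s)\leq h$ if and only if $m_h\leq|s|\leq M_h$, where
$$
m_h=\sqrt{1-h/b^2},\qquad M_h=\sqrt{1+h/a^2}.
$$
We say that a function $x$, or a triple $(x,y,u)$, has \emph{level} $h$ if the range of $|x|$ is exactly $[m_h,M_h]$.

\begin{lemma}\label{lem_level}
Every continuous $T$-periodic function $x\not\equiv0$ has a positive multiple of level $h$, for some $h\in[0,b^2]$.
\end{lemma}

\begin{proof}
Rescale $x$ so that $m=\min|x|$ and $M=\max|x|$ satisfy $a^2M^2+b^2m^2=a^2+b^2$. Then $m\leq1\leq M$, and we take $h=a^2(M^2-1)=b^2(1-m^2)$.
\end{proof}

In an admissible triple, $x$ is $C^1$ and $x\not\equiv0$. Multiplying $(x,y)$ by a nonzero constant, or shifting time, preserves admissibility and cost. It is therefore enough to consider triples that have a level.

\subsection{Analysis of the candidate trajectory}\label{sec_cand}

The function
$$
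\tau(k)=\frac2a\arctan\frac{\sqrt k}{a}+\frac2b\artanh\frac{\sqrt k}{b}
$$
is an increasing bijection from $(0,b^2)$ onto $(0,+\infty)$. The right-hand side of \eqref{Tt1} equals $\tau(a^2\tan^2(at_1))$, so it is an increasing bijection as claimed. Setting $h_*=\tau^{-1}(T)$ and $t_2=\frac T2-t_1$, we have
$$
a\tan(at_1)=b\tanh(bt_2)=\sqrt{h_*}.
$$
Define $T$-periodic functions $x_*$ and $u_*$ by
$$
(x_*(t),u_*(t))=\begin{cases}
\Big(\dfrac{\cos(at)}{\cos(at_1)},\ a^2\Big) & \textrm{if } |t|\leq t_1,\\[4mm]
\Big(\dfrac{\cosh(b(t-T/2))}{\cosh(bt_2)},\ -b^2\Big) & \textrm{if } |t-T/2|<t_2,
\end{cases}
$$
and let $y_*=\dot x_*$. Both arcs have value $1$ and slope $\mp\sqrt{h_*}$ at $t=\pm t_1$ (modulo $T$), so $(x_*,y_*,u_*)$ is admissible. The function $x_*$ is even, and on $[0,T/2]$ it decreases strictly from $1/\cos(at_1)=M_{h_*}$ to $1/\cosh(bt_2)=m_{h_*}>0$. In particular it has level $h_*$. Moreover,
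\begin{equation}\label{eq_star}
u_*(x_*^2-1)=V(x_*),\qquad y_*^2+V(x_*)=h_*.
\end{equation}
Indeed, $x_*\geq1$ on the first arc and $0<x_*\leq1$ on the second, which gives the first identity. On each arc, $y_*^2+u_*(x_*^2-1)$ has zero derivative and equals $h_*$ at the ends, which gives the second.

\subsection{A sharp lower bound on the cost}\label{sec_bound}

We first check, for the potential $V$, the classical relation between action and period (see \cite{Arnold}).

\begin{lemma}\label{lem_action}
For every $h\in[0,b^2]$, we have $\displaystyle 4\int_{m_h}^{M_h}\sqrt{h-V(s)}\,ds=\int_0^h\tau(k)\,dk$.
\end{lemma}

\begin{proof}
For $0<k<b^2$, the substitutions $s=M_k\cos\theta$ and $s=m_k\cosh\theta$ give
$$
\int_{m_k}^{M_k}\frac{2\,ds}{\sqrt{k-V(s)}}
=\frac2a\int_1^{M_k}\frac{ds}{\sqrt{M_k^2-s^2}}+\frac2b\int_{m_k}^1\frac{ds}{\sqrt{s^2-m_k^2}}=\tau(k).
$$
Integrate over $k\in(0,h)$ and exchange the two integrals, the integrand being positive. The result follows from $\int_{V(s)}^h2(k-V(s))^{-1/2}\,dk=4\sqrt{h-V(s)}$.
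\end{proof}

The next estimate is the core of the proof. Its last two steps are the device usually named after Modica and Mortola \cite{MM} or Bogomolny \cite{Bog} (see also Sz.-Nagy \cite{Nagy}).

\begin{proposition}\label{prop_bound}
Every admissible triple of level $h\in[0,b^2]$ satisfies
\begin{equation}\label{bound}
\int_0^Tu\,dt\ \geq\ F(h):=\int_0^h(\tau(k)-T)\,dk .
\end{equation}
Equality implies that $u(x^2-1)=V(x)$ a.e., and equality holds for $(x_*,y_*,u_*)$.
\end{proposition}

\begin{proof}
The function $y^2-ux^2$ is the derivative of the periodic function $xy$, so its integral vanishes. Hence
\begin{subequations}\label{chain}
\begin{align}
hT+\int_0^Tu\,dt&=\int_0^T\big(\dot x^2+h-u(x^2-1)\big)\,dt \nonumber\\
&\geq\int_0^T\big(\dot x^2+h-V(x)\big)\,dt \label{c1}\\
&\geq2\int_0^T|\dot x|\sqrt{h-V(x)}\,dt \label{c2}\\
&\geq4\int_{m_h}^{M_h}\sqrt{h-V(s)}\,ds. \label{c3}
\end{align}
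\end{subequations}
Here \eqref{c1} follows from \eqref{def_V}. Inequality \eqref{c2} is $p^2+q^2\geq2pq$, which applies because $V(x)\leq h$. For \eqref{c3}, note that within one period the Lipschitz function $|x|$ travels from $m_h$ to $M_h$ and back, and substitute $s=|x(t)|$ on each of the two trips. Lemma \ref{lem_action} now gives \eqref{bound}.

Equality in \eqref{bound} forces equality in \eqref{c1}, that is, $u(x^2-1)=V(x)$ a.e. For $(x_*,y_*,u_*)$, both \eqref{c1} and \eqref{c2} are equalities by \eqref{eq_star}, and so is \eqref{c3} because $x_*$ is positive and monotone on each trip.
\end{proof}

Since $\tau-T$ is negative on $(0,h_*)$ and positive on $(h_*,b^2)$, the function $F$ attains its minimum over $[0,b^2]$ at $h_*$ and nowhere else. Together with Lemma \ref{lem_level}, this gives the following.

\begin{corollary}\label{cor_opt}
The triple $(x_*,y_*,u_*)$ is optimal, and its cost is $F(h_*)<F(0)=0$.
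\end{corollary}

\subsection{Uniqueness up to scaling and time shift}\label{sec_unique}

\begin{proposition}\label{prop_unique}
Every optimal triple has the form $(\mu x_*(\cdot+\delta),\mu y_*(\cdot+\delta),u_*(\cdot+\delta))$ with $\mu\neq0$ and $\delta\in\R$.
\end{proposition}

\begin{proof}
Let $(x,y,u)$ be optimal, rescaled so as to have a level $h$. Then $F(h_*)=\int_0^Tu\,dt\geq F(h)$. Hence $h=h_*$ and \eqref{bound} is an equality, so that $u(x^2-1)=V(x)$ a.e. Since $|x|\geq m_{h_*}>0$, after a change of sign and a time shift we have $x>0$ and $x(0)=\max x=M_{h_*}$. Thus $(x,y)$ and $(x_*,y_*)$ both start from $(M_{h_*},0)$, and
$$
\ddot x=-a^2x\ \textrm{ a.e. on }\{x>1\},\qquad \ddot x=b^2x\ \textrm{ a.e. on }\{x<1\}.
$$
By uniqueness for the first of these linear equations, $x=x_*$ until $x$ first reaches $1$, which therefore happens at $t_1$. There $\dot x=-\sqrt{h_*}<0$, so $x$ drops below $1$. By the second equation, $x=x_*$ until $x$ returns to $1$, which happens at $T-t_1$. There $\dot x=\sqrt{h_*}>0$, and the first equation gives in the same way $x=x_*$ up to time $T$. Finally $y=\dot x=y_*$, and $u=-\ddot x/x=u_*$ a.e.
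\end{proof}

\subsection{Conclusion}

By Corollary \ref{cor_opt} and Proposition \ref{prop_unique}, the optimal triples are exactly the rescaled time shifts of $(x_*,y_*,u_*)$. As $x_*$ is maximal only at the multiples of $T$, the only one satisfying \eqref{normal} is
$$
(x,y,u)=\big(\cos(at_1)\,x_*,\ \cos(at_1)\,y_*,\ u_*\big).
$$
This gives \eqref{xopt}, whose middle line is the solution of $\ddot x=b^2x$ with value $\cos(at_1)$ and slope $-a\sin(at_1)$ at $t_1$. The function $x$ is positive and even, and $y<0$ on $(0,T/2)$. So $(x,y)$ is a simple clockwise loop in $x>0$, symmetric about the $x$-axis. By \eqref{eq_star}, one of its two arcs lies on an ellipse and the other on a hyperbola. The equalities in \eqref{cost} follow by integrating $u_*$ and using \eqref{Tt1}, and the sign is given by Corollary \ref{cor_opt}. Theorem \ref{main_thm} is proved. \qed

\section{Additional remarks}

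\subsection{Role of the rescaling}

Lazarus and Tr\'elat deduce from the maximum principle that the optimal control switches when $x^2$ crosses a threshold (see \cite[Section 3.2]{LT}). Definition \eqref{def_V} is their maximization condition, with the threshold set to $1$. What we add is Lemma \ref{lem_level}, which assigns a threshold to every admissible trajectory, optimal or not. It is chosen so that $V$ takes the same value at the minimum and at the maximum of $|x|$. The classical inequalities \eqref{chain} then reduce the problem to minimizing the strictly convex function $F$ of one variable, and \eqref{Tt1} is the equation $F'=0$.

\subsection{Trajectories that meet the $y$-axis}

Trajectories along which $x$ vanishes needed no separate treatment: after rescaling, they are those of level $b^2$. By \eqref{bound}, their cost exceeds $J(T)$ by at least $\int_{h_*}^{b^2}(\tau(k)-T)\,dk>0$.

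\section{Application to ground states}\label{sec_ground}

For a measurable $u$ with $\umin\leq u\leq\umax$, let $\lambda(u)$ be the lowest eigenvalue of $-\frac{d^2}{dt^2}-u$ on $T$-periodic functions. Let $x$ be a corresponding eigenfunction, rescaled so as to have a level $h$. The three inequalities \eqref{c1}--\eqref{c3} do not use the differential equation, so they apply to $x$ and give
$$
\lambda(u)\int_0^Tx^2\,dt=\int_0^T(\dot x^2-ux^2)\,dt\ \geq\ F(h)-\int_0^Tu\,dt\ \geq\ J(T)-\int_0^Tu\,dt .
$$
Since $x_*>0$, we have $\lambda(u_*)=0$. Thus the single square well $u_*$ minimizes $\lambda(u)$ among all $u$ with $\umin\leq u\leq\umax$ and $\int_0^Tu\,dt\leq J(T)$.

This extremal property is known in population dynamics, where the question goes back to Cantrell and Cosner \cite{CC}. In the periodic setting, Berestycki, Hamel and Roques \cite{BHR} showed that symmetric rearrangement of $u$ does not increase $\lambda(u)$, and Roques and Hamel \cite{RH} showed that the minimum is reached by a bang-bang function. The analogous problem on an interval is solved in \cite{LY} for Neumann conditions and in \cite{LLNP} for Robin conditions. One can conversely approach Theorem \ref{main_thm} from these results. That route relies on the theory of the principal eigenvalue and on the P\'olya--Szeg\H{o} and Hardy--Littlewood inequalities, and uniqueness calls for a study of the cases of equality. In the proof above, the chain \eqref{chain} replaces all of these.

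\end{document}
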